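\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{thm}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[]{A Szeg\H{o} criterion for regularizing\\ random points by deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Weyl sums of $n$ independent uniform points in the torus $\T^d$ are of size $\sqrt n$. We determine how small they can be made by deleting $\varepsilon n$ of the points. Let $\eta$ be nondecreasing. The remaining set $Y$ can be chosen so that
$$ \E \sum_{0<|k| \leq r n^{1/d}} \Big| \frac1n \sum_{y \in Y} e^{2\pi i k\cdot y} \Big|^2 \leq \exp\Big(-\frac{\eta(r)}{r^{d}}\Big) \qquad \mbox{for all small } r$$
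if and only if $\int_0^1 \eta(r)\,dr/r<\infty$. This holds in every dimension, and the criterion does not depend on $\varepsilon$. In particular, the decay $\exp(-r^{-a})$ is possible exactly when $a<d$. The same criterion governs stationary thinnings of the Poisson process. It follows that removing an arbitrarily small fraction of a Poisson process can leave a process which is hyperuniform of infinite order and maximally rigid.
\end{abstract}
\maketitle

\section{Introduction and Result}
\subsection{Problem.} Let $X$ consist of $n$ independent uniform points in $\T^d=(\R/\Z)^d$. Bilyk and Steinerberger \cite{BS} showed that, for $d=1$, deleting a small fraction of $X$ lowers its discrepancy from $n^{-1/2}$ to $\log (n)/n$. They also observed that the largest gap in $X$ prevents any further gain. This obstruction is local, and it leaves open how regular the remaining points can be on larger scales. That is measured by the Weyl sums
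$$ \widehat Y(k) = \sum_{y \in Y} e^{-2\pi i k \cdot y}, \qquad k \in \Z^d.$$
The typical distance between neighboring points is $n^{-1/d}$, so for $Y \subset X$ we consider
$$ S_Y(r) = \frac{1}{n^2} \sum_{0 < |k| \leq r n^{1/d}} |\widehat Y(k)|^2.$$
This is the mean square fluctuation of the density of $Y$ at wavelengths of at least $1/r$ typical distances. The original set has $\E\, S_X(r) \sim r^d$. Faster decay as $r \rightarrow 0$ is known as \textit{hyperuniformity}, and for a grid $S_Y(r)$ vanishes for small $r$. What is the fastest decay that deleting a few random points can produce?

\subsection{Result.} The answer is an integral test. The subset $Y$ may depend on all of $X$ and on additional randomness.

\begin{thm}
Let $d \geq 1$, let $0<\varepsilon<1$ and let $\eta:(0,1] \rightarrow (0,\infty)$ be nondecreasing. The following are equivalent.
\begin{enumerate}
\item[(i)] There is $r_0>0$ such that, for all large $n$, one can choose $Y \subset X$ with $\# Y \geq (1-\varepsilon) n$ and
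\begin{equation}\label{e.main}
 \E\, S_Y(r) \leq \exp\Big( - \frac{\eta(r)}{r^d} \Big) \qquad \mbox{for all } 0<r \leq r_0.
\end{equation}
\item[(ii)] $\displaystyle \int_0^1 \frac{\eta(r)}{r}\, dr < \infty.$
\end{enumerate}
\end{thm}

Thus $\exp(-r^{-d}\log^{-a}(1/r))$ is attainable if and only if $a>1$, whether one deletes $0.1\%$ of the points or $99.9\%$. A single subset satisfies \eqref{e.main} on all scales at once. For fixed $r$ the inequality constrains a number of Weyl sums proportional to $n$. At the other end it shows that the first Weyl sums can be as small as $\exp(-n/\log^2 n)$.

If $s(r)$ denotes the right-hand side of \eqref{e.main}, then (ii) reads
$$ \int_{|\omega| \leq 1} \log s(|\omega|)\, d\omega > - \infty,$$
which is Szeg\H{o}'s condition from prediction theory (see \cite{HL} for several variables). Accordingly, the result has a stationary form. The spectral measure $\Gamma$ of a stationary point process $Y$ in $\R^d$ is defined by $\operatorname{Var} \sum_{y \in Y} f(y) = \int |\widehat f|^2 d\Gamma$. Its density, if there is one, is the structure factor. The process is \textit{maximally rigid} if its points outside any bounded set almost surely determine the points inside. We write $B_r$ for the closed ball of radius $r$ about the origin.

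\begin{corollary}
Conditions (i) and (ii) are also equivalent to the following: there is a stationary ergodic pair $Y \subset \Pi$ in $\R^d$, where $\Pi$ is Poisson of intensity $1$ and $Y$ has intensity at least $1-\varepsilon$, such that
$$\Gamma(B_r) \leq \exp(-\eta(r)/r^d) \qquad \mbox{for all small } r.$$
For $\eta(r) = \sqrt r$, such a process $Y$ is maximally rigid.
\end{corollary}

\begin{proof}
Assume (ii) and apply the Theorem with $\tilde \eta(r)=2^d\eta(r)+\sqrt r$. Dilate $(X,Y)$ by $n^{1/d}$, extend periodically, shift uniformly at random and pass to a subsequential limit. The inclusion $Y \subset X$ provides tightness and uniform integrability. We get a stationary pair $Y \subset \Pi$ with the right intensities and
$$\E \Big|\sum_{y \in Y} f(y)\Big|^2 \leq \exp(-\tilde\eta(r)/r^d)$$
whenever $r$ is small and $\widehat f$ is smooth, bounded by 1 and supported in the punctured open ball of radius $r$. Now decompose the pair into ergodic components. In almost every component $\Pi$ is still Poisson and $\Gamma(\{0\})=0$. By Markov's inequality and Borel--Cantelli along $r=2^{-j}$, almost every component satisfies the required bound for small $r$. A set of components of positive measure has intensity at least $1-\varepsilon$. The converse is proved in \S \ref{s.conc}.

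For rigidity we follow Ghosh and Peres \cite{GP}. Let $P$ be a polynomial and let $\psi \in C_c^\infty$ equal 1 near the origin. Since $\Gamma$ is tempered and $\Gamma(B_r)$ decays faster than any power of $r$, the variance of $\sum_{y} P(y)\psi(y/R)$ tends to 0 as $R \rightarrow \infty$. Hence the points outside a bounded set determine all moments of the finitely many points inside, and therefore the points themselves.
\end{proof}

\subsection{Related results.} Work on regularizing a sample has concentrated on the discrepancy with respect to boxes. Dwivedi, Feldheim, Gurel-Gurevich and Ramdas \cite{DFGR} reached $\log^{2d+1}(n)/n$ by online thinning, and Ezeunala, Jha and Jiang \cite{EJJ} lowered the exponent to $d+1$. Smirnov and Vershynin treated two samples \cite{SV1} and moving points \cite{SV2}, and Lei \cite{Lei} found sharp exponents for online two-sample thinning. Discrepancy is at least of order $1/n$, so bounds of this kind say nothing about Weyl sums of size less than 1.

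The closest result for point processes is due to Klatt, Last and Yogeshwaran \cite{KLY}. They match a lattice to a slightly denser Poisson process and show that the matched points are hyperuniform and number rigid. Much higher orders of hyperuniformity, as well as maximal rigidity, are known when the points may be placed freely: see Lotz and Klatt \cite{LK}, Bj\"orklund \cite{Bj} and the survey \cite{LR}. Processes for which $\Gamma$ vanishes near the origin are maximally rigid, but they have bounded holes \cite{GL} and so do not fit inside a Poisson process. We know of no earlier thinning of the Poisson process with superpolynomial decay.

Exponentially small errors from binary choices occur in one-bit quantization on a regular grid \cite{Gu}, in random number partitioning \cite{KKLO} and in balancing Gaussian vectors \cite{TMR}. Our setting differs in that the constraints are proportional to $n$ in number and local in space. Exceptional regions of every fixed size occur with positive density, and none of them may be left uncorrected.

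Several ingredients of the proof have ancestors. Lemma \ref{l.spread} is in the spirit of the large sieve estimates of Donoho and Logan \cite{DL}. Lemma \ref{l.steer} is an exact relative of Wyner's soft covering \cite{Wy}, and it uses Fourier analysis of random subset sums as in \cite{HR}. The binning step adapts \cite{BS}. Revealing a coordinate digit by digit before a union bound, as in Lemma \ref{l.count}, was used by Wei \cite{Wei} for Tusn\'ady's problem.

\section{Proof}
Most of the work goes into (ii) $\Rightarrow$ (i). We construct $Y$ and $X$ together, in such a way that $X$ has exactly the right law. There are five steps.

\begin{enumerate}
\item \textit{Spreading.} Mass on a sparse random set can be moved off that set with almost no effect on low frequencies.
\item \textit{Steering.} We announce provisional points and then receive a request to change their moments slightly. The request can be met by moving the points onto nearby points of a random sample. This fails with exponentially small probability, and failure is known \textit{before} the request is made.
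\item \textit{Refining.} Alternating these two steps on growing scales cancels the low frequencies of any small error. Accuracy $e^{-t}$ at frequencies below $\kappa$ costs a sample of density $t \kappa^d$. Condition (ii) says that the costs are summable.
\item \textit{Binning.} The bulk of the points compensates for all provisional points at once, up to an error which is small enough for refining.
\item \textit{Counting.} If (ii) fails, a fixed subset is regular with probability less than $4^{-n}$.
\end{enumerate}

In the first four steps we work on $\T_L = (\R/L\Z)^d$ with $L=2^J$. Finite sets are identified with counting measures and functions with densities. For a random signed measure $\nu$ on $\T_L$ and $0<\kappa \leq 1$ we put $\widehat \nu(\omega) = \int e^{-2\pi i \omega \cdot x} d\nu$ and
$$ [\nu]_\kappa = \Big( L^{-2d} \sum_{\omega \in L^{-1}\Z^d,\ 0<|\omega| \leq \kappa} \E\, |\widehat\nu(\omega)|^2 \Big)^{1/2}.$$
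This seminorm vanishes on constants and satisfies $[\partial_s \nu]_\kappa \leq 2\pi [\nu]_\kappa$. Fix a real Schwartz function $\Phi$ with $\one_{B_1} \leq \widehat \Phi \leq \one_{B_2}$ and let $\Phi_\kappa(x) = \kappa^d\Phi(\kappa x)$. In convolutions, measures on $\T_L$ are regarded as periodic measures on $\R^d$. By Parseval's identity,
\begin{equation}\label{e.local}
 [\nu]_\kappa^2 \leq L^{-d}\, \E \int_{\T_L} |\nu * \Phi|^2 \leq C \max_Q \E \big( |\nu|(Q)^2 \big),
\end{equation}
where $Q$ runs over the dyadic unit cubes. Constants $c,C>0$ may change from line to line and never depend on $n$ or $L$.

\subsection{Spreading.}

\begin{lemma}\label{l.spread}
There are $0<\gamma<1$ and $c, C>0$, depending only on $d$, with the following property. Let $H \subset \T_L$ be a random set, let $\mu$ be a random signed measure and put $\xi = |\mu| + \one_H$. Suppose that, for some $A \geq 1$,
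$$ \E\, e^{A \xi(Q)} \leq e^{A\gamma |Q|/2} \qquad \mbox{for all dyadic cubes $Q$ of side between $1$ and $L$}.$$
Then there is a function $u$, determined by $\mu$ and $H$, such that $|u| \leq 1$, $u=0$ on $H$, $\int |u| \leq C\xi(\T_L)$ and
$$ [\mu - u]_\kappa \leq C \exp(-cA\kappa^{-d}) \qquad \mbox{for all } 0<\kappa\leq 1.$$
\end{lemma}

\begin{proof}
Call a dyadic cube \textit{heavy} if $\xi(Q)>\gamma|Q|$. Put $\chi_0=1$ and $\chi_{J+2}=0$. For $1 \leq i \leq J+1$ put
$$ \chi_i(x) = \max \big\{ (1-4^{-l} \operatorname{dist}(x,Q))_+ : Q \mbox{ heavy of side } 2^l,\ i-1 \leq l \leq J \big\},$$
where an empty maximum is 0. The functions $\psi_i=\chi_i-\chi_{i+1}$, $0 \leq i \leq J+1$, are nonnegative and add up to 1. Each $\psi_i$ is $C4^{-i}$-Lipschitz and vanishes on the heavy cubes of side $2^i$. Define
$$ \mathcal A \nu = \sum_{i=0}^J (\psi_i \nu) * \Phi_{2^{-i}}.$$
Suppose that $|\nu| \leq \xi$. Split the $i$-th convolution into cubes of side $2^i$. Only cubes which are not heavy contribute, and $\psi_i(y) \leq \psi_i(x) + C4^{-i}|x-y|$. Hence
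$$ |\mathcal A\nu(x)| \leq C\gamma \sum_{i=0}^J \big(\psi_i(x) + 2^{-i}\big) \leq \frac12$$
if $\gamma$ is small. It follows that $v \mapsto \mathcal A(\mu + v\one_H)$ is a contraction of the unit ball of $L^\infty$. Let $v$ be its fixed point, and put $\nu = \mu+v\one_H$ and $u = v \one_{H^c}$. Then $|\nu| \leq \xi$, the first three properties of $u$ hold, and
$$ \mu - u = \nu - \mathcal A \nu = \sum_{i=0}^J \big( \psi_i\nu - (\psi_i\nu)*\Phi_{2^{-i}} \big) + \psi_{J+1}\nu.$$
We may assume $\kappa \geq 1/L$. The terms with $2^{-i} \geq \kappa$ have no frequencies in $B_\kappa$, so $[\mu-u]_\kappa \leq \sum_{2^i>1/\kappa} [\psi_i\nu]_\kappa$. A cube of side $2^l$ is heavy with probability at most $\exp(-A\gamma 2^{ld}/2)$. The probability that $\chi_i$ does not vanish on a given unit cube $Q$ is therefore at most
$$ \sum_{l \geq i-1} C 2^{ld} \exp(-A\gamma 2^{ld}/2) \leq C\exp(-cA2^{id}).$$
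Since $\E\, \xi(Q)^4 \leq C$, Cauchy--Schwarz and \eqref{e.local} give $[\psi_i\nu]_\kappa \leq C\exp(-cA2^{id})$. It remains to sum over $i$.
\end{proof}

\subsection{Steering.}
Let $\Omega$ be a compact metric space with a probability measure. Let $\varphi:\Omega \rightarrow [-1,1]^M$ be continuous, and assume that for some $0<\theta \leq 1$
\begin{equation}\label{e.remez}
 \PP\big( |k \cdot \varphi(y)| \geq \theta |k|_\infty \big) \geq \frac12 \qquad \mbox{for all } k \in \R^M.
\end{equation}
In this subsection a \textit{point} is a pair $(y,g) \in \Omega \times [0,1]$, and $y$ is its \textit{coarse position}. A random point has the product distribution, with $g$ uniform. For a $w$-tuple of points $D = ((y_l,g_l))_{l \leq w}$ we write
$$ \Sigma(D) = \frac{1}{4w} \sum_{l=1}^w g_l\, \varphi(y_l).$$

\begin{lemma}\label{l.steer}
Let $w \geq 1000$ and $0<\tau \leq 1/10$ satisfy $\tau^{-2M} \leq e^{w/100}$. Put
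$$q=e^{-w/100} \qquad \mbox{and} \qquad b_0 = \frac{\theta}{10^4M^2w}.$$
There is a law $\nu$ on $w$-tuples, at most twice the law of $w$ independent points, with the following property. Let $(D,b)$ be any random pair such that $D$ has law $\nu$ and $b \in [-b_0,b_0]^M$. Then $(D,b)$ can be coupled with a sample of $32w$ points so that
\begin{enumerate}
\item[(a)] the law of the sample is at most $(1-q)^{-1}$ times that of independent points;
\item[(b)] almost surely, $w$ of the sample points form a tuple $Z$ which has the same coarse positions as $D$ and satisfies $|\Sigma(Z) - \Sigma(D) - b|_\infty \leq 2\tau$.
\end{enumerate}
\end{lemma}

The request $b$ may depend on $D$ in an arbitrary way. We use Strassen's theorem \cite{St} in the following form. Let $P_1,P_2$ be probability measures on two compact metric spaces, and consider a closed relation between these spaces. Suppose that, for every closed set $E$, the points related to some point of $E$ have $P_2$-measure at least $P_1(E)$. Then some coupling of $P_1$ and $P_2$ is supported on the relation.

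\begin{proof}
Since $|\Sigma(Z)-\Sigma(D)|_\infty \leq 1/4$, it suffices to prove (b) modulo 1, and we regard $\Sigma$ as taking values in $\T^M$. Throughout, $b$ ranges over $[-b_0,b_0]^M$.

A \textit{trial} is an array $T=((y_{l,s},g_{l,s}))$ of $2w$ independent points, where $l \leq w$ and $s \in \{0,1\}$. Let $\mathbf y$ be its array of coarse positions. An independent uniform $\sigma \in \{0,1\}^w$ selects the tuple $T_\sigma$ of the points with indices $(l,\sigma_l)$, whose coarse positions we call $\mathbf y_\sigma$. The sample will consist of 16 trials.

\smallskip
\textit{Smoothness.} Let $\Delta(z) = \prod_{i \leq M} \tau^{-1}(1-|z_i|/\tau)_+$. This is a probability density on $\T^M$ with $\widehat\Delta \geq 0$ and $\sum_k \widehat \Delta(k) = \tau^{-M}$. For a set $F$ of trials, let
$$ u(z) = u^F_{\mathbf y,\sigma}(z) = \E_g \big( \one_F(T)\, \Delta(z - \Sigma(T_\sigma)) \big).$$
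Then $\int u = \PP(F \mid \mathbf y)$. Moreover $\widehat u(k) = \widehat\Delta(k) \langle \one_F, f_\sigma \rangle$, where $f_\sigma = e^{2\pi i k \cdot \Sigma(T_\sigma)}$ and the inner product is taken in the variables $g$. Put $c_l = |\int_0^1 e^{2\pi i g\, k \cdot \varphi(y_{l,0})/4w} dg|$. By independence, $|\langle f_\sigma, f_{\sigma'} \rangle| \leq \prod_{l:\sigma_l \neq \sigma_l'} c_l$. Bounding the norm of this Gram matrix by its largest row sum gives
$$ \E_\sigma |\langle \one_F, f_\sigma \rangle|^2 \leq \PP(F \mid \mathbf y) \prod_{l=1}^w \frac{1+c_l}{2}.$$
Let $R = \lceil 4w/\theta \rceil$. If $|k|_\infty>R$, then \eqref{e.remez} shows that $c_l \leq 1/2$ with probability at least $1/2$, so the product has expectation at most $(7/8)^w$. By Cauchy--Schwarz, the quantity $\mathcal E = \sum_{|k|_\infty>R} |\widehat u(k)|$ therefore satisfies
$$\E_\sigma \mathcal E^2 \leq h(\mathbf y)\, \PP(F \mid \mathbf y),$$
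where $h$ does not depend on $F$ and $\E\, h \leq \tau^{-2M}(7/8)^w \leq q^{12}$. Let $G$ be the event $h(\mathbf y) \leq q^4$. Then
\begin{equation}\label{e.err}
 \PP(G^c) \leq q \qquad \mbox{and} \qquad \E (\one_G\, \mathcal E^2) \leq q^4\, \PP(F).
\end{equation}

Let $\mathcal F_N$ be the Fej\'er kernel with coefficients $(1-|k|/N)_+$. Let $V$ be the $M$-fold tensor power of $((M+1)\mathcal F_{(M+1)R} - \mathcal F_R)/M$. We have $0 \leq \widehat V \leq 1$, $\widehat V(k)=1$ for $|k|_\infty \leq R$, and $\|V\|_{L^1} \leq (1+2/M)^M \leq e^2$. Put $\Psi(z) = \max_b |V(z+b)-V(z)|$. Bernstein's inequality $\|\partial^\alpha V\|_{L^1} \leq (2\pi(M+1)R)^{|\alpha|}\|V\|_{L^1}$, applied to each term of the Taylor series, gives
$$ \int \Psi \leq e^2 \big( e^{2\pi (M+1) R M b_0} - 1 \big) \leq \frac1{10}.$$
Since $u \geq 0$ and $|u-u*V| \leq \mathcal E$, we obtain
\begin{equation}\label{e.osc}
 \max_b |u(z+b)-u(z)| \leq (u*\Psi)(z) + 2\mathcal E.
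\end{equation}

\smallskip
\textit{The law $\nu$.} When $F$ is the set of all trials, $u$ depends only on $S=\mathbf y_\sigma$, and we call it $p_S$. For every $F$ we have $u^F_{\mathbf y,\sigma} \leq p_{\mathbf y_\sigma}$. Let $\pi_S(z)$ equal $\min_b p_S(z+b)$ if this minimum is at least $q$, and 0 otherwise. Define a measure $\nu'$ of mass at most 1 on $\Omega^w \times \T^M$ by
$$ \int f \, d\nu' = \E \Big( \one_G \int f(\mathbf y_\sigma,z)\, \pi_{\mathbf y_\sigma}(z)\, dz \Big).$$
Say that a trial \textit{serves} the triple $(S,z,b)$ if $\mathbf y_\sigma=S$ and $|\Sigma(T_\sigma)-z-b|_\infty \leq \tau$ for some $\sigma$. This is a closed relation. Let $E$ be a closed set of triples, let $E_0$ be its projection to the coordinates $(S,z)$, and let $N(E)$ be the set of trials serving some element of $E$. We claim that
\begin{equation}\label{e.hall}
 \nu'(E_0^c) \geq 0.9\, \PP(N(E)^c) - 3q \qquad \mbox{and} \qquad \nu'(E_0) \leq 2\, \PP(N(E)).
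\end{equation}

For the first inequality take $F=N(E)^c$. If $(\mathbf y_\sigma,z) \in E_0$, then $\min_b u(z+b)=0$. In all cases $\min_b u(z+b) \leq \pi_{\mathbf y_\sigma}(z) + q$. By \eqref{e.osc} and \eqref{e.err},
$$ \nu'(E_0^c) \geq \E \Big( \one_G \int \min_b u(z+b)\,dz \Big) - q \geq 0.9\, \PP(F \cap G) - 2q^2 - q \geq 0.9\,\PP(F)-3q.$$
For the second take $F=N(E)$. If $(\mathbf y_\sigma,z,b) \in E$, then
$$\pi_{\mathbf y_\sigma}(z) \leq p_{\mathbf y_\sigma}(z+b) = u(z+b) \leq u(z) + (u*\Psi)(z) + 2 \mathcal E.$$
Let $\lambda \leq 1$ be the measure of the set of $z$ with $(\mathbf y_\sigma,z) \in E_0$ and $\pi_{\mathbf y_\sigma}(z)>0$. Then $\E(\one_G \lambda^2) \leq \nu'(E_0)/q$, and so
$$ \nu'(E_0) \leq 1.1\, \PP(F) + 2\, \E(\one_G\, \mathcal E \lambda) \leq 1.1\, \PP(F) + 2 \sqrt{q^3\, \PP(F)\, \nu'(E_0)}.$$
This proves \eqref{e.hall}.

Taking $E=\emptyset$ shows that $\nu'$ has mass at least $1/2$. Let $\nu''$ be its normalization. Consider a tuple $D$ of independent points, with coarse positions $S$, and let $z$ have conditional density $\Delta(z-\Sigma(D))$. Then $z$ has density $p_S$ given $S$, so $\nu''$ has density at most 2 with respect to the law of $(S,z)$. Reweight the pair $(D,z)$ by this density, and let $\nu$ be the resulting law of $D$.

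\smallskip
\textit{Matching.} Given $(D,b)$ as in the statement, sample $z$ from its conditional law given $D$. Then $(S,z)$ has law $\nu''$ and $|z-\Sigma(D)|_\infty \leq \tau$. For a closed set $E$ put $\alpha = \PP((S,z,b) \in E)$ and $\zeta=\PP(N(E)^c)$. Since $\alpha \leq \nu''(E_0)$, the inequalities \eqref{e.hall} yield
$$ \zeta \leq 2(1-\alpha)+4q \qquad \mbox{and} \qquad \zeta \leq 1-\alpha/4.$$
If $\alpha \leq 0.95$, then $\zeta^{16} \leq e^{-4\alpha} \leq 1-\alpha$. If $\alpha>0.95$, then $\zeta \leq 1/5$ and $\zeta^{16} \leq \zeta/5 \leq 1-\alpha+q\alpha$. In both cases, at least one of 16 independent trials lies in $N(E)$ with probability
$$1-\zeta^{16} \geq (1-q)\alpha.$$
Let $P_1$ be $(1-q)$ times the law of $(S,z,b)$, plus mass $q$ at an isolated point which is related to everything. Let $P_2$ be the law of 16 independent trials. Strassen's theorem applies, and conditioning the coupling to avoid the isolated point gives (a) and (b).
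\end{proof}

\subsection{Refining.}
Fix a summable positive sequence $(\beta_j)_{j \geq 0}$ with $\beta_j/\sqrt2 \leq \beta_{j+1} \leq \beta_j$. Put
$$a_j = \beta_j 2^{jd}, \qquad \mbox{so that} \qquad \sqrt2 \leq a_{j+1}/a_j \leq 2^d.$$

\begin{lemma}\label{l.refine}
There are $\rho,\Lambda,c,C>0$, depending only on $d$ and $(\beta_j)$, with the following property. For every $L=2^J$ there is a random labelled configuration $D$ in $\T_L$ such that
\begin{equation}\label{e.mgf}
 \E\, e^{s D(Q)} \leq \exp\big( \Lambda (e^s-1)|Q| \big) \qquad \mbox{for all $s \geq 0$ and all cubes $Q$,}
\end{equation}
and such that the following holds. Let $\mathcal G$ be a random element independent of $D$. Let $v$ be any random function on the same probability space with $|v| \leq \rho$. Then, on an extension of that space, there are a Poisson process $\Pi$ of intensity $\Lambda$, independent of $\mathcal G$, and a subset $Z \subset \Pi$ with
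$$ [Z - D + \partial_1 v]_{2^{-j}} \leq C e^{-c a_j} \qquad \mbox{for all } 0 \leq j \leq J.$$
\end{lemma}

\begin{proof}
We choose a large constant $K$, then a small constant $\vartheta \leq 1/4$, and then a large constant $t_0>a_0$. Put $\rho=e^{-t_0}$ and
$$ t_i = (3/2)^i\, t_0, \qquad j(i) = \min\{j : a_j \geq t_i\}, \qquad \kappa_i = 2^{-j(i)}.$$
Let $I$ be the first index with $j(I)>J$. There is one round for each $0 \leq i<I$. Starting from $v_0=v$, round $i$ receives a function with $|v_i| \leq e^{-t_i}$ and produces $v_{i+1}$. Within a round we write $t=t_i$ and $\kappa=\kappa_i$.

\smallskip
\textit{Parameters.} Let $p = \lceil t/K \rceil$ and let $\ell$ be the largest power of 2 not exceeding $\min(L,\vartheta p/\kappa)$. Note that $\kappa \ell \geq 1$. The \textit{blocks} of the round are the dyadic cubes of side $\ell$. On a block $B$ with center $x_B$ we use the following vector $\varphi$ of $M$ functions.
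\begin{itemize}
\item If $\ell<L$: the monomials $((x-x_B)/\ell)^\alpha$ with $\alpha \in \{0,\dots,p\}^d$.
\item If $\ell=L$: the constant 1 and the functions $\cos(2\pi \omega\cdot x)$, $\sin(2\pi\omega \cdot x)$, one of each for every pair $\pm\omega \in L^{-1}\Z^d$ with $0<|\omega|_\infty \leq 2\kappa$.
\end{itemize}
In both cases $M \asymp (\kappa\ell)^d$. Put $\tau=e^{-t}$ and $w = \lceil 200Mt \rceil$, and let $\delta$ be the power of 2 in $(e^{-0.9t}/2, e^{-0.9t}]$. The numbers $1/\kappa,\ell,M,w$ are bounded by a fixed power of $t$. The round will use a Poisson process of intensity
\begin{equation}\label{e.cost}
 \Lambda_i = 64 w/\ell^d \asymp t_i \kappa_i^d \asymp \beta_{j(i)}.
\end{equation}
Each value of $j(i)$ occurs a bounded number of times. Hence $\sum_i \Lambda_i \leq \Lambda$ for a constant $\Lambda$ which does not depend on $L$.

Cut $B$ into slabs of thickness $\delta$ orthogonal to $e_1$, and let $\Omega$ be the union of their closed lower faces. The formula $x=y+\delta g e_1$ identifies a uniform point of $B$ with a random point in the sense of Lemma \ref{l.steer}. We check that \eqref{e.remez} holds with $\theta=e^{-t/20}$.

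Let $P$ be a polynomial of degree at most $p$ in each of $d$ independent variables, all uniform on $[-1/2,1/2]$ or all uniform on the unit circle. Let $\|P\|$ be the largest modulus of its coefficients. For one such variable $z$ and any $a \in \mathbb C$ we have $\E \log|z-a| \geq \log(1+|a|)-C$. Factoring $P$ in one variable at a time gives $\E\log|P| \geq \log\|P\| - Cp$. Since $|P| \leq (p+1)^d\|P\|$, Markov's inequality shows that $|P| \geq e^{-Cp}\|P\|$ with probability at least $1/2$, where $C=C(d)$. This applies to $k\cdot\varphi(x)$ in both cases, since $4\kappa L \leq p$ in the second. Replacing $x$ by $y$ changes $k \cdot \varphi$ by at most $CMp\delta|k|_\infty$. So \eqref{e.remez} holds if $K$ and $t_0$ are large.

\smallskip
\textit{The configuration $D$.} Independently for all blocks of all rounds, declare $B$ \textit{open} with probability
$$ p_{\rm open} = (1-q)\, \PP(\operatorname{Poisson}(64w) \geq 32w) \geq 1-2e^{-w/100},$$
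and \textit{closed} otherwise. An open block receives a tuple $D_B$ with the law $\nu$ of Lemma \ref{l.steer}, and a closed block receives $D_B=\emptyset$. Let $D$ be the family of all the $D_B$. If $x \geq 1$ is the value of $\E\, e^{sD_B(Q)}$ for $w$ independent uniform points, then its actual value is at most $1+2(x-1) \leq x^2$. This gives \eqref{e.mgf}.

\smallskip
\textit{Avoiding the closed blocks.} Let $H$ be the union of the closed blocks of round $i$. Rescale so that the blocks are unit cubes, and apply Lemma \ref{l.spread} with $\mu=e^tv_i\one_H$ and $A=w/300$. Its hypothesis holds because $\xi \leq 2 \cdot \one_H$, whatever the dependence between $v_i$ and $H$. The function $v_i' = v_i \one_{H^c} + e^{-t}u$ vanishes on $H$ and satisfies $|v_i'| \leq 2e^{-t}$. Moreover
\begin{equation}\label{e.reroute}
 [v_i-v_i']_{2^{-j}} \leq C e^{-t_i} \exp(-c\Lambda_i 2^{jd}) \qquad \mbox{for all } j \geq 0.
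\end{equation}
For $2^j \geq \ell$ this is the last assertion of Lemma \ref{l.spread}. For $2^j<\ell$ it follows from Parseval's identity, since the bound on $\int|u|$ gives $L^{-d}\,\E\int|v_i-v_i'|^2 \leq Ce^{-2t}e^{-w/100}$.

\smallskip
\textit{Moving the points.} For an open block put
$$ b_B = \frac{1}{4w\delta} \int_B \varphi\, v_i' \, dx.$$
Then $|b_B|_\infty \leq \ell^d e^{-t/10} \leq b_0$. We treat the blocks one at a time, round after round, and construct a Poisson process $\Pi_B$ on $B$ with $64w$ points on average. We maintain the following property:
\begin{equation}\label{e.indep}
\begin{gathered}
\mbox{$\mathcal G$, the $\Pi_B$ of the treated blocks and the $D_B$ of the}\\ \mbox{untreated blocks are mutually independent.}
\end{gathered}
\end{equation}
To treat $B$, condition on all the variables in \eqref{e.indep} other than $D_B$. This does not change the law of $D_B$. Apply Lemma \ref{l.steer} to the conditional law of $(D_B,b_B)$ given also that $B$ is open. (The couplings in Strassen's theorem form a nonempty compact set which depends on the marginals with closed graph, so they can be chosen measurably.)

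If $B$ is open, let $\Pi_B$ be the resulting sample together with further independent uniform points, the total number being $\operatorname{Poisson}(64w)$ conditioned to be at least $32w$. By (a), $p_{\rm open}$ times the law of this configuration is at most the Poisson law. If $B$ is closed, draw $\Pi_B$ from the normalized difference of these two measures. The conditional law of $\Pi_B$ is now exactly Poisson, so \eqref{e.indep} persists.

For open $B$ let $Z_B \subset \Pi_B$ be the tuple given by (b). Its points are those of $D_B$, each moved by at most $\delta$ parallel to $e_1$. Let $m_i$ be the sum of the signed length measures on all the segments traversed in round $i$. Then
\begin{equation}\label{e.move}
 \sum_{B \text{ open in round } i} (Z_B-D_B) = -\partial_1 m_i.
\end{equation}
We have $\int_B \varphi\, dm_i = 4w\delta(\Sigma(Z_B)-\Sigma(D_B)) + \mathcal O(wp\delta^2)$. By (b), the measure $\nu_i=v_i'-m_i$ satisfies
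\begin{equation}\label{e.moments}
 \Big| \int_B \varphi \, d\nu_i \Big|_\infty \leq e^{-1.7t} \qquad \mbox{and} \qquad |\nu_i|(B) \leq e^{-0.8t}
\end{equation}
on every open block. It vanishes on the closed blocks.

\smallskip
\textit{The new error.} We define $v_{i+1} = \nu_i * \Phi_\kappa$ and show that $|v_{i+1}| \leq e^{-1.5t}$. If $\ell=L$, then \eqref{e.moments} bounds all relevant Fourier coefficients and gives $|v_{i+1}| \leq CMe^{-1.7t}$. Let $\ell<L$. Since $\widehat\Phi$ is smooth and compactly supported,
$$ |\partial^\alpha \Phi_\kappa(x)| \leq C (C\kappa)^{|\alpha|} (1+\kappa|x|)^{-d-1} \qquad \mbox{for all } \alpha,$$
with $C=C(d)$. Fix $x$. For each block of the periodic tiling of $\R^d$ put $E_B = (1+\kappa \operatorname{dist}(x,B))^{-d-1}$, so that $\sum_B E_B \leq C$. Expand $y \mapsto \Phi_\kappa(x-y)$ about $x_B$ to order $p$. In terms of the functions $\varphi$, the moduli of the coefficients add up to at most $Ce^{C\vartheta p}E_B$. The remainder on $B$ is at most
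$$ C\, \frac{(C\kappa\ell)^{p+1}}{(p+1)!}\, E_B \leq C (Ce\vartheta)^{p+1}E_B.$$
For small $\vartheta$ these two bounds are at most $Ce^{t/10}E_B$ and $Ce^{-t}E_B$. Thus \eqref{e.moments} gives $|v_{i+1}(x)| \leq Ce^{-1.6t} \leq e^{-1.5t}$, which completes the round.

\smallskip
\textit{Summation.} Let $Z$ be the union of the $Z_B$. Let $\Pi$ be the union of the $\Pi_B$, with independent points added to bring the intensity up to $\Lambda$. By \eqref{e.indep}, $\Pi$ is Poisson and independent of $\mathcal G$. By \eqref{e.move},
$$ Z-D+\partial_1 v = \partial_1 \Big( \sum_{i<I} (v_i-v_i') + \sum_{i<I} (\nu_i - \nu_i*\Phi_{\kappa_i}) + v_I \Big).$$
Fix $j \leq J$ and apply $[\,\cdot\,]_{2^{-j}}$. If $j(i) \leq j$, then the $i$-th term of the second sum contributes nothing. The $i$-th term of the first sum contributes at most $Ce^{-t_i}e^{-ca_j}$, by \eqref{e.reroute}, \eqref{e.cost} and $\beta_{j(i)} \geq \beta_j$. If $j(i)>j$, then $t_i>a_j$, and the two terms contribute at most $Ce^{-0.8t_i}$ by \eqref{e.reroute}, \eqref{e.moments} and \eqref{e.local}. Finally $|v_I| \leq e^{-t_I}$ and $t_I>a_j$. Summing over $i$ proves the lemma.
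\end{proof}

\subsection{Binning.}\label{s.bin}
We now construct $X$ and $Y$. Put $\varepsilon_1=\varepsilon/8$. Choose a large constant $N_0$ and then a small constant $h$ which is a power of $1/2$. For large $n$ choose $L=2^J$ so that
$$ N = (1-2\varepsilon_1)\, n\, (h/L)^d \in [N_0, 2^dN_0).$$
Divide $\T_L$ into dyadic \textit{cells} of side $h$. Let $\Pi_0$ be a Poisson process with mean $N$ in each cell, and let $H$ be the union of the cells containing fewer than $(1-\varepsilon_1)N$ of its points. For each of the $d$ coordinate directions take
$$ U = \Big\lfloor \frac{\varepsilon_1 \gamma N}{16 d \Lambda h^d} \Big\rfloor $$
copies of the configuration of Lemma \ref{l.refine}, with that direction in place of $e_1$. All copies are independent of each other and of $\Pi_0$. Call them $D_1,\dots,D_{dU}$, and let $D$ be their sum.

Rescale for a moment so that the cells are unit cubes. Put $N'=(1-3\varepsilon_1)N$ and $\mu = (N'\one_H-D)/(\varepsilon_1N)$. Then $\xi \leq \one_H/\varepsilon_1 + D/(\varepsilon_1N)$. For large $N_0$, Chernoff's bound and \eqref{e.mgf} give
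$$ \E\, e^{\xi(Q)} \leq \exp\Big( |Q| \big( e^{1/\varepsilon_1 - \varepsilon_1^2N/2} + \gamma/8 \big) \Big) \leq e^{\gamma|Q|/2}.$$
Apply Lemma \ref{l.spread} with $A=1$, and let $f$ be the measure with density $(N'+\varepsilon_1Nu)\one_{H^c}$. Then $f+D-N' = -\varepsilon_1N(\mu-u)$. Back in $\T_L$, this implies
\begin{equation}\label{e.frac}
 [f+D]_{2^{-j}} \leq C\exp(-c2^{jd}) \leq Ce^{-c a_j}.
\end{equation}

Next we round $f$ to a subset of $\Pi_0$. Order the cells so that consecutive cells share a face, and let $f_l$ be the mass of $f$ in the $l$-th cell. In that cell we keep
$$ \lfloor f_1+\dots+f_l \rfloor - \lfloor f_1+\dots+f_{l-1} \rfloor $$
points of $\Pi_0$. This number is 0 for cells in $H$. For the other cells it lies between $(1-5\varepsilon_1)N$ and $(1-\varepsilon_1)N$, so enough points are available. Let $Y_0$ be the set of points kept.

Subtract a constant from $Y_0-f$ to make its total mass zero, and move the mass in each cell to the center of that cell along straight segments. The resulting masses at the centers have partial sums bounded by 2, so they can be cancelled by passing them along the chain of cells. This shows that
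$$ Y_0-f = \mbox{const} + \operatorname{div} W,$$
where $W=(W_1,\dots,W_d)$ is a vector measure with total variation at most $C(d)Nh$ in each cell. If $h$ is small enough, the functions $v^{(s)} = (W_s*\Phi)/U$ satisfy
$$ |v^{(s)}| \leq C(d) N h^{1-d}/U \leq \rho.$$

We apply Lemma \ref{l.refine} to $D_1,\dots,D_{dU}$ in turn. For $D_l$ we use $v=v^{(s(l))}$, where $s(l)$ is the direction of $D_l$, and
$$\mathcal G=(\Pi_0,\Pi_1,\dots,\Pi_{l-1},D_{l+1},\dots,D_{dU}).$$
By induction $\mathcal G$ is independent of $D_l$, and we obtain independent Poisson processes $\Pi_0,\dots,\Pi_{dU}$ with subsets $Z_l \subset \Pi_l$. The set $Y = Y_0 \cup Z_1 \cup \dots \cup Z_{dU}$ satisfies
$$ Y = \mbox{const} + (f+D) + \operatorname{div}(W-W*\Phi) + \sum_{l=1}^{dU} \big( Z_l-D_l+\partial_{s(l)} v^{(s(l))} \big).$$
The third term has no frequencies in $B_1$, and $U$ is bounded independently of $n$. Hence \eqref{e.frac} and Lemma \ref{l.refine} give
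\begin{equation}\label{e.final}
 [Y]_{2^{-j}} \leq Ce^{-ca_j} \qquad \mbox{for all } 0 \leq j \leq J.
\end{equation}

The union of $\Pi_0, \dots, \Pi_{dU}$ is a homogeneous Poisson process with at most $(1-\varepsilon_1)n$ points on average. List its points in random order, continue the list with independent uniform points, and let $X$ consist of the first $n$ entries. These are independent and uniform. Outside an event of probability $Ce^{-cn}$, the Poisson process has at most $n$ points and $H$ contains at most a fraction $\varepsilon_1$ of the cells. In that case $Y \subset X$ and
$$ \#Y \geq (1-\varepsilon_1)(1-5\varepsilon_1)(1-2\varepsilon_1)\,n \geq (1-\varepsilon)n.$$
On the exceptional event we redefine $Y=X$. This adds at most $Cne^{-cn}$ to $[Y]_{2^{-j}}^2$. Since $a_j \leq \beta_0L^d \leq Cn$, the estimate \eqref{e.final} remains true.

\subsection{Counting.}
We return to the unit torus and put $\delta_i = 2^{-2^i}$, so that $\delta_{i+1}=\delta_i^2$.

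\begin{lemma}\label{l.count}
There is $C_0=C_0(d,\varepsilon) \geq 3$ with the following property. Let $\mathcal I$ be a finite set of integers $i \geq C_0$, and let $0<r_i \leq 1$ satisfy
$$ r_i \geq \delta_i^{1/(2d+4)}, \qquad r_i^d\, n \geq C_0, \qquad \sum_{i \in \mathcal I} 2^i r_i^d \geq C_0.$$
Then, with probability at least $1-2^{-n}$, no $Y \subset X$ with $\#Y \geq (1-\varepsilon)n$ satisfies $S_Y(r_i) \leq \delta_i^4$ for all $i \in \mathcal I$.
\end{lemma}

\begin{proof}
It suffices to prove the bound $4^{-n}$ for a set $Y$ of $m$ independent uniform points, where $(1-\varepsilon)n \leq m \leq n$. Put $L = \lceil n^{1/d} \rceil$. Let $y^{(i)}$ be obtained from $y \in Y$ by rounding its first coordinate down to a multiple of $\delta_i/L$. The rounded points form a configuration $Y^{(i)}$ and generate a $\sigma$-algebra $\mathcal H_i$, which increases with $i$.

Fix $i \in \mathcal I$ and write $\delta=\delta_i$, $r=r_i$ and $y=y^{(i)}+(\delta/L)g_ye_1$. Given $\mathcal H_i$, the vector $g$ is uniform on $[0,1)^m$. Rounding its entries down to multiples of $\delta$ gives an $\mathcal H_{i+1}$-measurable vector $\bar g$. Let $R = \lfloor rn^{1/d}/(4\sqrt d) \rfloor$.

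Suppose that $S_Y(r) \leq \delta^4$. The tensor power of the Fej\'er kernel $\mathcal F_{4R}$ is nonnegative, so for all numbers $|c_y| \leq 1$ we have
$$ \sum_{|k|_\infty \leq 2R} \Big| \sum_{y \in Y} c_y e^{-2\pi i k\cdot y} \Big|^2 \leq 2^d \sum_{y,y' \in Y} \mathcal F_{4R}^{\otimes d}(y-y') \leq 2^d\big(m^2+n^2S_Y(r)\big) \leq Cn^2.$$
Expand $e^{-2\pi i k \cdot y^{(i)}}$ in a Taylor series about $y$ and apply this bound to each term. With sums over $0<|k|_\infty \leq 2R$, we find
\begin{align}
 \sum_k |\widehat{Y^{(i)}}(k)|^2 &\leq Cn^2\delta^2, \label{e.c1}\\
 \sum_k \Big| \widehat{Y^{(i)}}(k) - \frac{2\pi i \delta k_1}{L} \sum_{y} \bar g_y e^{-2\pi i k\cdot y^{(i)}} \Big|^2 &\leq Cn^2\delta^4. \label{e.c2}
\end{align}
Let $E_i \in \mathcal H_{i+1}$ be the event that both inequalities hold. We estimate $\PP(E_i \mid \mathcal H_i)$, and may assume \eqref{e.c1} since it is determined by $\mathcal H_i$.

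Consider the $M \asymp r^dn$ frequencies with $|k|_\infty \leq R$ and $k_1>R/2$. Let $A$ be the $M \times m$ matrix with entries $\cos(2\pi k\cdot y^{(i)})$. The entries of $AA^{\mathsf T}$ are
$$\tfrac12 \operatorname{Re}\big( \widehat{Y^{(i)}}(k-k') + \widehat{Y^{(i)}}(k+k') \big).$$
By \eqref{e.c1}, the squared Hilbert--Schmidt norm of $AA^{\mathsf T}-(m/2)\operatorname{Id}$ is at most $CMn^2\delta^2$. As $\delta$ is small, $A$ has $M' \geq M/2$ singular values which are at least $\sqrt m/2$. Let $P$ be the orthogonal projection onto the span of the corresponding right singular vectors.

The imaginary parts in \eqref{e.c2} show that, on $E_i$, the vector $A\bar g$ is within $Cn\delta/r$ of an $\mathcal H_i$-measurable vector. Since $|g-\bar g| \leq \delta\sqrt n$, it follows that $Pg$ lies in an $\mathcal H_i$-measurable ball of radius $C\sqrt n\,\delta/r$. By Ball's theorem \cite{Ba}, sections of the unit cube of codimension $M'$ have volume at most $2^{M'/2}$, and this bounds the density of $Pg$. Therefore
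$$ \PP(E_i \mid \mathcal H_i) \leq \Big( \frac{C\sqrt n\, \delta}{r\sqrt{M'}} \Big)^{M'} \leq \big( C\delta r^{-1-d/2} \big)^{M'} \leq \delta^{M'/2} \leq \exp(-c\,2^ir^dn).$$
Multiplying over $i \in \mathcal I$ gives the bound $e^{-cC_0n} \leq 4^{-n}$.
\end{proof}

\subsection{Conclusion.}\label{s.conc}
Assume (ii). The numbers $\eta_j=\eta(2^{-j})$ are nonincreasing and summable, so $\sum_l (l+1)(\eta_l-\eta_{l+1})<\infty$. Choose weights $W_l \uparrow \infty$ for which this series still converges, and put
$$ \eta_j' = \sum_{l \geq j} W_l\,(\eta_l-\eta_{l+1}), \qquad \beta_j = \max_{l \leq j}\, 2^{-(j-l)/2}\eta_l'.$$
This sequence satisfies the assumptions of Lemma \ref{l.refine}, and $\beta_j/\eta_j \rightarrow \infty$. Construct $Y \subset X$ as in \S \ref{s.bin} and rescale to the unit torus. The number $\lambda=n^{1/d}/L$ lies between 1 and a constant. Given a small $r$, choose $j$ with $2^{-j-1}<\lambda r \leq 2^{-j}$. If $j>J$, then $S_Y(r)=0$. Otherwise \eqref{e.final} gives
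$$\E\, S_Y(r) \leq Ce^{-ca_j}, \qquad \mbox{while} \qquad \eta(r)r^{-d} \leq C\eta_j2^{jd} = o(a_j).$$
Since $a_j \rightarrow \infty$, this proves \eqref{e.main} with an $r_0$ which does not depend on $n$.

Now assume that (ii) fails, and fix $0<r_0 \leq 1$. The function $\eta(r)r^{-d}$ is not integrable against $r^{d-1}dr$ on $(0,r_0]$. Its level sets $\{r \leq r_0 : \eta(r)r^{-d} \geq 4 \cdot 2^i\}$ are therefore nonempty, and their suprema $\rho_i$ satisfy $\sum_i 2^i\rho_i^d=\infty$. Choose $r_i \geq \rho_i/4$ so that $2r_i$ belongs to the $i$-th level set. The indices with $r_i<\delta_i^{1/(2d+4)}$ contribute a finite amount to $\sum_i 2^ir_i^d$. Hence a finite set $\mathcal I$, independent of $n$, satisfies the hypotheses of Lemma \ref{l.count} for all large $n$. If \eqref{e.main} held, we would have
$$ \E\, S_Y(r_i) \leq \E\, S_Y(2r_i) \leq e^{-4\cdot 2^i} \leq \delta_i^5.$$
Then $S_Y(r_i) \leq \delta_i^4$ would hold for all $i \in \mathcal I$ with probability at least $1-\sum_{i \geq 3} \delta_i > 0.99$. This contradicts Lemma \ref{l.count} and proves the Theorem.

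Finally, suppose that (ii) fails but that a pair $Y \subset \Pi$ as in the Corollary exists, with its bound valid for $r \leq r_0$. Restrict the pair to $[0,L)^d$ and let $L \rightarrow \infty$. For $\omega \in L^{-1}\Z^d \setminus \{0\}$ the sum $\widehat Y(\omega)$ has mean zero, so
$$ [Y]_{2r_i}^2 = \int \sum_{0<|\omega| \leq 2r_i}\ \prod_{s=1}^d \Big( \frac{\sin \pi L(x_s-\omega_s)}{\pi L(x_s-\omega_s)} \Big)^2 \, d\Gamma(x).$$
The integrand is at most 1 and tends to 0 outside $B_{2r_i}$. It is dominated by $C\prod_s(1+|x_s|)^{-2}$, which is integrable because spectral measures are translation bounded. Hence $\limsup\, [Y]_{2r_i}^2 \leq \Gamma(B_{2r_i}) \leq \delta_i^5$. Given their number $n$, the points of $\Pi$ in the cube are independent and uniform. By ergodicity, $n/L^d \rightarrow 1$ and $\#Y/n$ tends to a positive constant. Markov's inequality now contradicts Lemma \ref{l.count} as before, with $\varepsilon$ replaced by $(1+\varepsilon)/2$. This completes the proof of the Corollary. \qed

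\medskip
\textbf{Remark.} The argument also determines how well a large subset of $X$ can integrate analytic functions with equal weights. On the class $\sum_k |\widehat f(k)|^2e^{2|k|} \leq 1$, the worst-case error $\operatorname{err}(Y)$ satisfies
$$\operatorname{err}(Y)^2 = (\#Y)^{-2}\sum_{k \neq 0} e^{-2|k|}|\widehat Y(k)|^2.$$
Split this sum at $|k| = n^{1/(d+1)}$ and apply the Theorem with $\eta(r)=\log^{-2}(e/r)$. This gives a subset with $\E \operatorname{err}(Y) \leq \exp(-cn^{1/(d+1)}/\log^2n)$. Conversely, $\operatorname{err}(Y) \leq e^{-3K}$ implies $S_Y(Kn^{-1/d}) \leq e^{-4K}$. Lemma \ref{l.count}, with the single index given by $K/2<2^i \leq K$, then shows that with probability at least $1-2^{-n}$ every subset of at least $(1-\varepsilon)n$ points has $\operatorname{err}(Y) \geq \exp(-Cn^{1/(d+1)})$.

\medskip
\textbf{Remark.} In contrast to \cite{BS}, our proof gives neither an online rule nor an efficient algorithm, and we have not tracked the dependence on $\varepsilon$. We also do not know whether the process in the Corollary can be chosen as a translation-equivariant function of $\Pi$, without additional randomness.

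\begin{thebibliography}{99}

\bibitem{Ba} K. Ball, Volumes of sections of cubes and related problems, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1376, Springer, 1989, 251--260.

\bibitem{BS} D. Bilyk and S. Steinerberger, Regularizing random points by deleting a few, arXiv:2501.13813.

\bibitem{Bj} M. Bj\"orklund, Hyperuniform Delone realizations and rigidity, arXiv:2608.16547.

\bibitem{DL} D. Donoho and B. Logan, Signal recovery and the large sieve, SIAM J. Appl. Math. 52 (1992), 577--591.

\bibitem{DFGR} R. Dwivedi, O. Feldheim, O. Gurel-Gurevich and A. Ramdas, The power of online thinning in reducing discrepancy, Probab. Theory Related Fields 174 (2019), 103--131.

\bibitem{EJJ} E. Ezeunala, A. V. Jha and H. Jiang, Quasi-Monte Carlo beyond Hardy-Krause II: $(1+\varepsilon)n$ samples suffice, arXiv:2609.10921.

\bibitem{GL} S. Ghosh and J. Lebowitz, Generalized stealthy hyperuniform processes: maximal rigidity and the bounded holes conjecture, Comm. Math. Phys. 363 (2018), 97--110.

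\bibitem{GP} S. Ghosh and Y. Peres, Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues, Duke Math. J. 166 (2017), 1789--1858.

\bibitem{Gu} C. S. G\"unt\"urk, One-bit sigma-delta quantization with exponential accuracy, Comm. Pure Appl. Math. 56 (2003), 1608--1630.

\bibitem{HL} H. Helson and D. Lowdenslager, Prediction theory and Fourier series in several variables, Acta Math. 99 (1958), 165--202.

\bibitem{HR} R. Hoberg and T. Rothvoss, A Fourier-analytic approach for the discrepancy of random set systems, arXiv:1806.04484.

\bibitem{KKLO} N. Karmarkar, R. Karp, G. Lueker and A. Odlyzko, Probabilistic analysis of optimum partitioning, J. Appl. Probab. 23 (1986), 626--645.

\bibitem{KLY} M. Klatt, G. Last and D. Yogeshwaran, Hyperuniform and rigid stable matchings, arXiv:1810.00265.

\bibitem{LR} R. Lachi\`eze-Rey, Hyperuniform random measures, transport and rigidity, arXiv:2510.18392.

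\bibitem{Lei} Y. Lei, Tusn\'ady's problem and online two-sample thinning, arXiv:2611.08455.

\bibitem{LK} L. Lotz and M. Klatt, Persistence of asymptotic variance under transport: from hyperfluctuation to stealthy hyperuniformity, arXiv:2605.22803.

\bibitem{SV1} G. Smirnov and R. Vershynin, Thinning to improve two-sample discrepancy, arXiv:2506.20932.

\bibitem{SV2} G. Smirnov and R. Vershynin, Random sets are close to low-discrepancy sets, arXiv:2607.12263.

\bibitem{St} V. Strassen, The existence of probability measures with given marginals, Ann. Math. Statist. 36 (1965), 423--439.

\bibitem{TMR} P. Turner, R. Meka and P. Rigollet, Balancing Gaussian vectors in high dimension, arXiv:1910.13972.

\bibitem{Wei} Z. Wei, Tight bounds for Tusn\'ady's problem in the plane, arXiv:2610.08130.

\bibitem{Wy} A. Wyner, The common information of two dependent random variables, IEEE Trans. Inform. Theory 21 (1975), 163--179.

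\end{thebibliography}

\end{document}
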